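# Kaplansky's value formula without complete mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a self-dual cone in a finite dimensional real inner product space and let $L$ be an invertible linear transformation. If $e\in K^\circ$ and the linear game $(L,e)$ is completely mixed, its value is given by Kaplansky's formula $v(L,e)=1/\langle L^{-1}e,e\rangle$. We ask whether the validity of this formula for all $e\in K^\circ$ forces $(L,e)$ to be completely mixed for all $e\in K^\circ$. Among symmetric cones, the answer is affirmative precisely for the orthants $R^n_+$ with $n\le 4$. On each irreducible symmetric cone, we characterize the transformations that satisfy the formula for all $e$ and show that their optimal strategies are always unique. On the Lorentz cones we list the counterexamples explicitly.

*MSC:* 91A05, 15B48, 17C20

*Keywords:* Self-dual cone, value, completely mixed game, symmetric cone, inverse positivity, degree

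## 1. Introduction

Let $K$ be a self-dual cone in a finite dimensional real inner product space $V$. For $e$ in the interior $K^\circ$, put $\Delta(e):=\{x\in K:\langle x,e\rangle=1\}$. A linear transformation $L$ on $V$ determines a zero-sum game $(L,e)$ in which player I picks $x\in\Delta(e)$, player II picks $y\in\Delta(e)$, and II pays I the amount $\langle Lx,y\rangle$. Its value is
$$v(L,e):=\max_{x\in\Delta(e)}\min_{y\in\Delta(e)}\langle Lx,y\rangle ,$$
and it is *completely mixed* if all optimal strategies lie in $K^\circ$. For $K=R^n_+$, this is the ordinary matrix game with entries $L_{ij}/(e_ie_j)$.

These games were introduced by Gowda and Ravindran [7]. In [5], Gowda allowed $e$ to vary and studied the set
$$\Omega(L):=\{e\in K^\circ:(L,e)\text{ is completely mixed}\}.$$
He proved that an invertible $L$ has $\Omega(L)=K^\circ$ exactly when $L^{-1}$ or $-L^{-1}$ maps $K$ into itself. Subsequent work treats proper cones [10], the relation with conic programming [1], and **Z**-transformations of value zero [6].

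For invertible $L$ and $e\in\Omega(L)$, we have
$$v(L,e)=\frac1{\langle L^{-1}e,e\rangle}.\tag{1}$$
In the matrix case, this is Kaplansky's expression [8] for the value as the determinant divided by the sum of the cofactors. For a general matrix game, the theorem of Shapley and Snow [11] gives such an expression only in terms of a suitable submatrix. One therefore expects (1) to fail when $e$ moves away from $\Omega(L)$. This leads to our question:

*If (1) holds for every $e\in K^\circ$, must $\Omega(L)=K^\circ$?*

We say that $L$ has the *Kaplansky property* if it is invertible and (1) holds on all of $K^\circ$. We call $L$ *exceptional* if, in addition, $\Omega(L)\ne K^\circ$. Since $\Omega(L)$ is open, an invertible $L$ with $\Omega(L)\neq\emptyset$ has the Kaplansky property if and only if $v(L,\cdot)$ is real analytic. So we are asking whether complete mixing can be lost without any singularity appearing in the value. To our knowledge, this has not been considered, even for matrices.

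We prove the following.

- On any self-dual cone, the Kaplansky property implies $\Omega(L)\ne\emptyset$, and no self-adjoint transformation is exceptional (Section 3).
- On an irreducible symmetric cone, the exceptional transformations are characterized by Theorem 4. They have a unique optimal strategy pair for every $e$, and they exist in every rank $r\ge2$. On a Lorentz cone, they are parametrized up to scale by Lorentz transformations (Section 5).
- On $R^n_+$, exceptional matrices exist if and only if $n\ge5$ (Section 6).

Section 7 combines these results to answer the question for all symmetric cones. It also shows that the orthants are the only symmetric cones on which, for transformations of nonzero value, uniqueness of optimal strategies for all $e$ forces complete mixing for all $e$.

## 2. Preliminaries

We write $x\ge0$ for $x\in K$ and $x>0$ for $x\in K^\circ$. For $x\ge 0$, the face $K\cap x^\perp$ is nonzero exactly when $x\in\partial K$. The group $Aut(K)$ of linear bijections of $K$ is closed under transposition. Every $z\in V$ has a unique decomposition $z=z^+-z^-$ with $z^\pm\ge0$ and $\langle z^+,z^-\rangle=0$, and $z^\pm$ depend continuously on $z$.

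The facts that we need from [5] and [7] are collected below.

**Theorem 1.**

1. *Strategies $x,y\in\Delta(e)$ form an optimal pair with value $v$ if and only if $L^Ty\le ve\le Lx$.*
2. *The sign of $v(L,e)$ does not depend on $e$. It is positive if and only if $Ld>0$ for some $d>0$.*
3. *The value is continuous in $e$, and the set of optimal pairs is upper semicontinuous in $e$.*
4. *A completely mixed game has exactly one optimal pair.*
5. *If $L$ is invertible with positive value, then $\Omega(L)=K^\circ\cap L(K^\circ)\cap L^T(K^\circ)$. This set equals $K^\circ$ if and only if $L^{-1}(K)\subseteq K$.*

Replacing $L$ by $-L^T$ interchanges the players, preserves $\Omega(L)$, and changes the sign of both sides of (1). It is therefore enough to study transformations with positive value.

For such an $L$, let $f(e):=1/v(L,e)$. Let $X(e)$ and $Y(e)$ be the sets of optimal strategies of players I and II, multiplied by $f(e)$. These sets are nonempty, compact and convex. If $x,y\ge0$ and $L^Ty\le e\le Lx$, then
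$$\langle e,x\rangle-\langle e,y\rangle=\langle e-L^Ty,x\rangle+\langle Lx-e,y\rangle\ge0 .$$
Together with item 1, this gives the familiar description (cf. [1,10]) of $X(e)$ and $Y(e)$ as the solution sets of the programs
$$f(e)=\min\{\langle e,x\rangle:x\ge0,\ Lx\ge e\}=\max\{\langle e,y\rangle:y\ge0,\ L^Ty\le e\}.\tag{2}$$
A feasible pair $(x,y)$ belongs to $X(e)\times Y(e)$ if and only if
$$\langle e-L^Ty,x\rangle=0=\langle Lx-e,y\rangle.\tag{3}$$

For invertible $L$, we use throughout the notation
$$N:=L^{-1},\qquad Q:=N+N^T,\qquad q(z):=\langle Nz,z\rangle,\qquad G:=N^TL,\qquad H:=LN^T .$$
The Kaplansky property then reads $f=q$ on $K^\circ$. We have $q(z+h)=q(z)+\langle Qz,h\rangle+q(h)$, and
$$H=(G^T)^{-1},\qquad QL=I+G,\qquad LQ=I+H,\qquad q(Hz)=q(z).\tag{4}$$
The equality $L(K)=L^T(K)$ is equivalent to $G\in Aut(K)$, and hence to $H\in Aut(K)$.

If the value is positive and $e\in\Omega(L)$, then $Qe=Ne+N^Te>0$. As $Q$ is self-adjoint, it follows in the case of positive value that
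$$\Omega(L)\ne\emptyset,\quad 0\ne s\ge0\quad\Longrightarrow\quad Qs\ne0.\tag{5}$$

## 3. Some necessary conditions

We begin with the directional derivative of $f$. This is a version of the marginal value theorem of Mills [9], with the usual saddle point proof.

**Lemma 1.** *If $L$ has positive value, $e>0$ and $h\in V$, then*
$$\lim_{\tau\downarrow0}\frac{f(e+\tau h)-f(e)}{\tau}=\min_{x\in X(e)}\langle h,x\rangle+\max_{y\in Y(e)}\langle h,y\rangle .$$

**Proof.** Put $\ell_e(x,y):=\langle e,x+y\rangle-\langle Lx,y\rangle$. For $x\in X(e)$, $y\in Y(e)$ and arbitrary $x',y'\ge0$, we have $\ell_e(x,y')\le f(e)\le\ell_e(x',y)$. Let $e_\tau:=e+\tau h$, and choose $x_\tau\in X(e_\tau)$ and $y_\tau\in Y(e_\tau)$. Then
$$f(e)+\tau\langle h,x_\tau+y\rangle\le\ell_{e_\tau}(x_\tau,y)\le f(e_\tau)\le\ell_{e_\tau}(x,y_\tau)\le f(e)+\tau\langle h,x+y_\tau\rangle .$$
By Theorem 1, item 3, the pairs $(x_\tau,y_\tau)$ stay bounded as $\tau\downarrow0$, and their limit points lie in $X(e)\times Y(e)$. The result follows on choosing $x$ to minimize and $y$ to maximize $\langle h,\cdot\rangle$. $\square$

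**Theorem 2.** *Let $K$ be a self-dual cone, and let $L$ have positive value and the Kaplansky property. Then:*

(a) *$Y(e)=Qe-X(e)$ for every $e>0$. In particular, $Q(K)\subseteq K$ and $q\ge0$ on $K$.*

(b) *If $e>0$ and $y\in Y(e)$, then $q$ vanishes on $K\cap y^\perp$.*

(c) *$\Omega(L)=K^\circ\cap L(K^\circ)=K^\circ\cap L^T(K^\circ)\ne\emptyset$.*

**Proof.** (a) The gradient of $f=q$ at $e$ is $Qe$. By Lemma 1,
$$\max_{y\in Y(e)}\langle h,y\rangle=\max_{x\in X(e)}\langle h,Qe-x\rangle\qquad\text{for all }h\in V.$$
Compact convex sets with the same support function coincide, so $Y(e)=Qe-X(e)$. Hence $Qe\ge0$ for $e>0$, and by continuity for $e\ge0$.

(b) Let $s\in K\cap y^\perp$, and put $x:=Qe-y\in X(e)$. For small $\tau>0$, we have $0<e-\tau s\le Lx$. So (2) gives
$$q(e-\tau s)=f(e-\tau s)\le\langle e-\tau s,x\rangle=q(e)-\tau\langle Qe,s\rangle .$$
This says that $q(s)\le0$. By (a), $q(s)=0$.

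(c) The set $K^\circ\cap L(K^\circ)$ is nonempty by Theorem 1, item 2. Let $e$ belong to it. The vector $x:=Ne>0$ is feasible in (2) and $\langle e,x\rangle=q(e)=f(e)$, so $x\in X(e)$. By (3), $Y(e)$ consists of the single point $y:=N^Te$. By (a), $X(e)=\{x\}$.

If $s\in K\cap y^\perp$, then (3) shows that $x+\varepsilon Ns\in X(e)$ for small $\varepsilon>0$. Thus $s=0$. It follows that $y>0$ and $e\in\Omega(L)$.

Now let $e\in K^\circ\cap L^T(K^\circ)$. In the same way, $y:=N^Te>0$ is optimal, $X(e)=\{Ne\}$ and $Y(e)=\{y\}$. Any $t\in K\cap(Ne)^\perp$ gives $y-\varepsilon N^Tt\in Y(e)$ for small $\varepsilon>0$, so $t=0$. Hence $Ne>0$ and $e\in\Omega(L)$. The reverse inclusions are in Theorem 1, item 5. $\square$

If $L$ is exceptional with positive value, then $\Omega(L)$ is a nonempty proper open subset of $K^\circ$, so it has a boundary point $e>0$. At any such point, (c) and (2) give
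$$Ne\in X(e)\cap\partial K\qquad\text{and}\qquad N^Te\in Y(e)\cap\partial K.\tag{6}$$

**Corollary 1.** *Let $L$ have positive value and the Kaplansky property. Then $\Omega(L)=K^\circ$ in each of the following cases:*

(i) *$L$ is self-adjoint;*

(ii) *$q>0$ on $K\setminus\{0\}$;*

(iii) *$\langle Lz,z\rangle\ge0$ for all $z\in V$.*

**Proof.** In case (i), $N=Q/2$ maps $K$ into $K$. For the other cases, suppose that $L$ is exceptional. By (6) and Theorem 2(b), $q(s)=0$ for some nonzero $s\ge0$. This excludes (ii). In case (iii), $Q=N^T(L+L^T)N$ is positive semidefinite, so $Qs=0$, contrary to (5). $\square$

## 4. A sufficient condition

We now show how (1) can persist outside $\Omega(L)$. In this section, $K$ is any self-dual cone, and we assume that
$$L\text{ is invertible with positive value},\qquad L(K)=L^T(K),\qquad Q(K)\subseteq K.\tag{7}$$
By Theorem 1, we then have $\Omega(L)=K^\circ\cap L(K^\circ)\ne\emptyset$.

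**Lemma 2.** *Assume (7). Let $w,t\ge0$ satisfy $\langle w,t\rangle=0$, $q(t)=0$ and $e:=Lw+t>0$. Then*
$$w+Qt\in X(e),\qquad Gw\in Y(e),\qquad f(e)=q(e).$$
*If, moreover, $L$ has the Kaplansky property, then $q$ vanishes on $K\cap w^\perp$.*

**Proof.** The vectors $x:=w+Qt$ and $y:=Gw$ lie in $K$. By (4),
$$Lx-e=Ht\ge0\qquad\text{and}\qquad e-L^Ty=t\ge0 .$$
Also, $\langle Ht,y\rangle=\langle t,w\rangle=0$ and $\langle t,x\rangle=2q(t)=0$. So $x\in X(e)$ and $y\in Y(e)$, by (3). Since $x+y=QLw+Qt=Qe$, we obtain $2f(e)=\langle e,Qe\rangle=2q(e)$.

Finally, if $u\in K\cap w^\perp$, then $Hu\in K\cap y^\perp$. Under the Kaplansky property, Theorem 2(b) and (4) give $q(u)=q(Hu)=0$. $\square$

To apply the lemma, we must represent every $e>0$ in the required form. Define
$$\Psi(z):=Lz^++z^-\qquad(z\in V).$$
Up to signs, this is the normal map of complementarity theory, and we use the Brouwer degree in the manner customary there [2].

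**Theorem 3.** *Assume (7). Suppose that there is a closed set $S$ with $K\subseteq S\subseteq V$ such that*
$$q(z^-)=0\ \text{ for all }z\in S\qquad\text{and}\qquad\Psi(z)\notin K^\circ\ \text{ for all }z\in\partial S .$$
*Then $K^\circ\subseteq\Psi(S)$, and $L$ has the Kaplansky property.*

**Proof.** Take $e_0\in\Omega(L)$ and $e_1>0$. Let $\Sigma\subseteq K^\circ$ be the segment joining them, and put $C:=S\cap\Psi^{-1}(\Sigma)$.

If $z\in C$ and $e=\Psi(z)$, Lemma 2 gives $Gz^+\in Y(e)$ and $\langle e,Gz^+\rangle=q(e)$. Since $\Sigma$ is a compact subset of $K^\circ$, this bounds $z^+$, and hence also $z^-=e-Lz^+$. So $C$ is contained in an open ball $B$. By hypothesis, it is also contained in the interior $S^\circ$.

Put $D:=B\cap S^\circ$. Then $C\subseteq D$ and $\overline D\subseteq S$, so $\Psi(\partial D)$ does not meet $\Sigma$. Therefore
$$\deg(\Psi,D,e_1)=\deg(\Psi,D,e_0).$$

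If $z\in S$ and $\Psi(z)=e_0$, then $Gz^+\in Y(e_0)=\{N^Te_0\}$. Thus $z^+=Ne_0>0$, and so $z=Ne_0$. Near this point, which lies in $D$, the map $\Psi$ agrees with $L$. Both degrees are therefore equal to $\operatorname{sgn}\det L\ne0$.

It follows that $e_1\in\Psi(S)$, and Lemma 2 gives $f(e_1)=q(e_1)$. $\square$

## 5. Irreducible symmetric cones

In this section, $K$ is the cone of squares of a simple Euclidean Jordan algebra $V$ of rank $r\ge2$, with unit $\mathbf 1$. The Kaplansky property is unaffected by scaling the inner product, so we take $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The eigenvalues of $z$ are denoted by $\lambda_1(z)\ge\dots\ge\lambda_r(z)$. We use the following standard facts [3, Chapters III and IV].

- The primitive idempotents generate the extreme rays of $K$. The sum of two distinct ones has rank two.
- For $w\ge0$ of rank $k$, the face $K\cap w^\perp$ contains elements of each rank up to $r-k$. It is a ray exactly when $k=r-1$.
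- For a primitive idempotent $c$, the relative interior of $K\cap c^\perp$ consists of its elements of rank $r-1$.
- The orbits in $K$ of the identity component $Aut(K)_0$ are the sets of elements of a fixed rank.

**Lemma 3.** *Let $p$ be a polynomial on $V$ and let $u\ge0$. If $p(Au)=0$ for all $A\in Aut(K)_0$ near $I$, then $p$ vanishes at every element of $K$ having the rank of $u$.*

**Proof.** The function $A\mapsto p(Au)$ is real analytic on a connected Lie group and vanishes on an open set, so it is identically zero. $\square$

**Theorem 4.** *Let $K$ be an irreducible symmetric cone of rank $r\ge2$, and let $L$ be invertible with positive value. Then $L$ has the Kaplansky property if and only if $L^{-1}(K)\subseteq K$ or the following three conditions hold:*

(i) *$L(K)=L^T(K)$.*

(ii) *$\langle L^{-1}x,x\rangle\ge0$ for all $x\ge0$, with equality at every primitive idempotent.*

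(iii) *If $w\ge0$ has rank at most $r-2$ and $c$ is a primitive idempotent orthogonal to $w$, then $Lw+\lambda c\notin K^\circ$ for all $\lambda\ge0$.*

*For $r\le3$, condition (iii) follows from (i) and (ii).*

**Proof.** Conditions (i) and (ii) imply (7), because (ii) gives $\langle Qc,c'\rangle=q(c+c')\ge0$ for all primitive idempotents $c,c'$.

*Sufficiency.* If $L^{-1}(K)\subseteq K$, then $\Omega(L)=K^\circ$ and (1) holds everywhere. Suppose instead that (i)–(iii) hold, and let
$$S:=\{z\in V:\lambda_{r-1}(z)\ge0\}.\tag{8}$$
For $z\in S$, the element $z^-$ is a nonnegative multiple of a primitive idempotent, so $q(z^-)=0$. For $z\in\partial S$, we have $\lambda_{r-1}(z)=0$. Then $z^+$ has rank at most $r-2$, and $\Psi(z)\notin K^\circ$ by (iii). So Theorem 3 applies.

*Necessity.* Let $L$ be exceptional. By (6), there is $w_0\in\partial K$ with $Lw_0>0$. After a small perturbation, we may assume that $w_0$ has rank $r-1$.

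For $A\in Aut(K)_0$ near $I$, we still have $LAw_0>0$. By Theorem 2(c), this vector is not in $\Omega(L)$, while $L(Aw_0+\varepsilon\mathbf 1)\in\Omega(L)$ for small $\varepsilon>0$. So (6) gives $GAw_0\in\partial K$.

We apply Lemma 3 to $p(z)=\det(Gz)$, where $\det$ is the Jordan determinant. Since the elements of rank $r-1$ are dense in $\partial K$, the polynomial $p$ vanishes on $\partial K$. Hence the connected set $K^\circ$ misses the boundary of $G(K)$. It also meets $G(K^\circ)$, because $N^Te=GNe$ for $e\in\Omega(L)$. Therefore $K\subseteq G(K)$, that is, $L^T(K)\subseteq L(K)$.

This argument relies only on $\Omega(L)\ne K^\circ$ and on the description in Theorem 2(c), which is symmetric in $L$ and $L^T$. Interchanging their roles gives the opposite inclusion. This proves (i), and with Theorem 2(a) we have (7).

Let $c$ be the primitive idempotent orthogonal to $w_0$. For $A$ near $I$, Lemma 2 applies with $w=(A^T)^{-1}w_0$ and $t=0$. It gives $q(Ac)=0$. By Lemma 3, $q$ vanishes on all elements of $K$ of rank one. Together with Theorem 2(a), this proves (ii).

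Suppose that $w$, $c$ and $\lambda$ violate (iii), and choose $d\in K\cap w^\perp$ of rank two. For $A$ near $I$, Lemma 2 applies to the pair $(A^T)^{-1}w$ and $\lambda Ac$. It gives $q(Ad)=0$. By Lemma 3, $q$ vanishes on all elements of $K$ of rank two. Then $\langle Qc',c''\rangle=q(c'+c'')=0$ for all primitive idempotents $c',c''$, so $Q=0$. This contradicts $q=f>0$ on $K^\circ$.

*The case $r\le3$.* Assume (i) and (ii). The assertion in (iii) is clear for $w=0$, so we need only consider $r=3$ and $w$ of rank one.

We first show that $q$ is not positive definite on any two-dimensional subspace. By (5) and (7), $q(\mathbf 1)>0$. Let $h\in(Q\mathbf 1)^\perp$, and let $c_1,c_2,c_3$ be a Jordan frame whose span contains $h$. The matrix $[\langle Qc_i,c_j\rangle]$ is symmetric, has nonnegative entries and has zero diagonal. Its trace is zero and its determinant is nonnegative, so it has at most one positive eigenvalue. Since $\mathbf 1$ also lies in the span of the frame, we get $q(h)\le0$. Thus $q\le0$ on a hyperplane of $V$, which proves the claim.

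Now suppose that $Lw+\lambda c>0$, and put $z:=Lw$. Then
$$q(z)=\langle w,Lw+\lambda c\rangle>0 .$$
By the claim, $q\le0$ on the hyperplane $W:=(Qz)^\perp$. The element $Qz=w+Gw\ge0$ has rank at most two, so $W$ contains a primitive idempotent $d$. Since $q(d)=0$ and $q$ is semidefinite on $W$, the vector $Qd$ is orthogonal to $W$. It is also orthogonal to $z$, which is not in $W$. Hence $Qd=0$, contrary to (5). $\square$

Exceptional transformations share a second feature of completely mixed games.

**Theorem 5.** *Let $L$ have the Kaplansky property on an irreducible symmetric cone of rank $r\geq 2$. Then $(L,e)$ has exactly one optimal pair for every $e>0$. If $e\notin\Omega(L)$, both optimal strategies have rank $r-1$.*

**Proof.** We may assume that the value is positive and that $e\notin\Omega(L)$, so conditions (i)–(iii) hold. By Theorem 3, $e=\Psi(z)$ for some $z$ in the set (8). The vector $w:=z^+$ lies on $\partial K$, since $e\notin\Omega(L)$. Thus $e=Lw+\lambda c$, where $\lambda\ge0$ and $c$ is a primitive idempotent orthogonal to $w$. By (iii), $w$ has rank $r-1$.

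Lemma 2 gives $x:=w+\lambda Qc\in X(e)$ and $Gw\in Y(e)$. Since $x\ge w$ and $\langle x,c\rangle=0$, the face $K\cap x^\perp$ is the ray through $c$. So $x$ and $Gw$ both have rank $r-1$.

Define
$$w_\mu:=N(e-\mu c)=w+(\lambda-\mu)Nc,\qquad M:=\{\mu\ge0:w_\mu\ge0\}.$$
Each $w_\mu$ is orthogonal to $c$ and satisfies $Lw_\mu+\mu c=e$. By (3) and Lemma 2, we have $Y(e)=\{Gw_\mu:\mu\in M\}$. In particular, $M$ is a compact interval.

If $M$ had more than one point, $Nc$ would lie in the span of the face $K\cap c^\perp$. For $\mu=\max M$, the vector $w_\mu$ would then lie on the relative boundary of that face, and so have rank at most $r-2$. This contradicts (iii). Hence $Y(e)$ is a single point, and by Theorem 2(a) so is $X(e)$. $\square$

In rank two, Theorem 4 yields a complete list.

**Corollary 2.** *Let $K=\{x\in R^n:x_1\ge(x_2^2+\dots+x_n^2)^{1/2}\}$, where $n\ge3$ and $R^n$ has the usual inner product. Put $J:=\operatorname{diag}(1,-1,\dots,-1)$. The exceptional transformations with positive value are precisely*
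$$L=\alpha J(I+A),$$
*where $\alpha>0$, $A\in Aut(K)$, $A^TJA=J$, $A\ne I$ and $I+A$ is invertible. For all of them, $v(L,e)=2\alpha/\langle Je,e\rangle$.*

**Proof.** Let $L$ be exceptional with positive value. The form $q$ vanishes on $\partial K$ and is positive on $K^\circ$, so $Q=J/\alpha$ for some $\alpha>0$. By (4), $L=\alpha J(I+G)$ and $JGJ=(G^T)^{-1}$. Also $G\ne I$, since $L^{-1}(K)\not\subseteq K$. So we may take $A=G$.

Conversely, let $L$ have the stated form. It maps $K^\circ$ into itself, so its value is positive. From $L^T=LA^{-1}$ we get $G=A$ and $Q=(I+A)N=J/\alpha$. Theorem 4 now gives the Kaplansky property and the stated value.

If $L^{-1}(K)\subseteq K$, then $I+A\in Aut(K)$, so $x+Ax\in\partial K$ for every $x\in\partial K$. Each nonzero boundary vector is then an eigenvector of $A$. These vectors form a connected spanning set, so $A$ is a scalar multiple of $I$. This forces $A=I$, which was excluded. $\square$

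Next, we construct exceptional transformations in every rank.

**Theorem 6.** *Let $V$ be a simple Euclidean Jordan algebra of rank $r\ge2$, and let $A$ be an algebra automorphism with $0<\|A-I\|<2/\sqrt{r-1}$ in the operator norm. Then*
$$Lx:=\frac{2\operatorname{tr}x}{r-1}\,\mathbf 1-x-Ax\tag{9}$$
*is exceptional, and*
$$v(L,e)=\Big(\sum_{i<j}\lambda_i(e)\lambda_j(e)\Big)^{-1}\qquad\text{for all }e>0 .$$

Such automorphisms exist, because the identity component of the automorphism group of $V$ acts transitively on the primitive idempotents [3, Chapter IV] and is therefore nontrivial.

**Proof.** The map $A$ is orthogonal and preserves $K$ and the trace. As $\|A-I\|<2$, the map $I+A$ is invertible. Put $Q_0x:=(\operatorname{tr}x)\mathbf 1-x$. Direct computation gives
$$Q_0L=I+A,\qquad L^T=LA^{-1},\qquad L\mathbf 1=\tfrac2{r-1}\mathbf 1 .$$
So $L$ is invertible with positive value, $G=A$, and $Q=Q_0$ by (4). Thus $q(z)=\sum_{i<j}\lambda_i(z)\lambda_j(z)$, and conditions (i) and (ii) of Theorem 4 hold.

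Let $w\ge0$ be nonzero and of rank at most $r-2$. Then $(\operatorname{tr}w)^2\le(r-2)\|w\|^2$, and so
$$\langle Lw,w\rangle=\frac{2(\operatorname{tr}w)^2}{r-1}-2\|w\|^2+\frac{\|Aw-w\|^2}2\le-\frac{2\|w\|^2}{r-1}+\frac{\|Aw-w\|^2}2<0.\tag{10}$$
Hence $\langle Lw+\lambda c,w\rangle<0$ whenever $c\perp w$. This gives (iii), so $L$ has the Kaplansky property.

Choose a primitive idempotent $c$ with $Ac\ne c$, and put $w:=N^Tc=ANc\neq 0$. Then
$$\langle w,c\rangle=\langle w,Ac\rangle=\langle Lw,w\rangle=q(c)=0 .$$
If $w$ were in $K$, it would have rank at most $r-2$, being orthogonal to two distinct primitive idempotents. This would contradict (10). So $N^T(K)\not\subseteq K$, and by self-duality $N(K)\not\subseteq K$. $\square$

**Example.** The first paragraph of the last proof uses the norm bound only to make $I+A$ invertible. When $r=3$, the transformation (9) therefore has the Kaplansky property for every automorphism $A$ with $I+A$ invertible.

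In rank four, condition (iii) cannot be dropped. On the real symmetric $4\times4$ matrices, let
$$A(X)=UXU^T,\qquad U=\begin{bmatrix}\cos\theta\,I_2&-\sin\theta\,I_2\\ \sin\theta\,I_2&\cos\theta\,I_2\end{bmatrix},\qquad\cos\theta=\tfrac14 .$$
The eigenvalues of $A$ are $1$ and $\exp(\pm2i\theta)$, so (9) satisfies (i) and (ii). For $w=\operatorname{diag}(1,1,0,0)$, the eigenvalues of $w+Aw$ are $1\pm\frac14$. Hence $Lw=\frac43I_4-w-Aw>0$, and (iii) fails.

## 6. The nonnegative orthant

We first record an observation on products. Let $K=K_1\times K_2$ be an orthogonal product of self-dual cones, and let $L=L_1\oplus I$, where $L_1$ has positive value on $K_1$. The programs (2) split, and for $e=(e_1,e_2)>0$ we get
$$f(e)=f_1(e_1)+\|e_2\|^2,\qquad X(e)=X_1(e_1)\times\{e_2\},\qquad Y(e)=Y_1(e_1)\times\{e_2\}.\tag{11}$$
Here the subscript 1 on $f$, $X$ and $Y$ refers to $L_1$. In particular, $L$ is exceptional whenever $L_1$ is.

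**Theorem 7.** *There is an exceptional matrix on $R^n_+$ if and only if $n\ge5$. For $n=5$, the matrix*
$$L=\begin{bmatrix}1&1&0&-1&0\\0&1&1&0&-1\\-1&0&1&1&0\\0&-1&0&1&1\\1&0&-1&0&1\end{bmatrix}$$
*is exceptional, and for all $e>0$,*
$$v(L,e)=\frac1{e_1e_2+e_2e_3+e_3e_4+e_4e_5+e_5e_1}.$$

**Proof.** *Existence.* We read indices modulo 5 and define $(Px)_i:=x_{i+1}$. The displayed matrix is $L=I+P-P^3$. It fixes the vector of ones, so its value is positive. Moreover,
$$N=P-P^2+P^3,\qquad G=P,\qquad Q=P+P^4 .$$
Thus (7) holds, $q(z)=\sum_iz_iz_{i+1}$, and $N$ has negative entries. Let
$$S:=\{z\in R^5:\max(z_i,z_{i+1})\ge0\text{ for all }i\}.$$
For $z\in S$, no two adjacent coordinates of $z^-$ are positive, so $q(z^-)=0$.

Suppose that $z\in\partial S$ and $e:=\Psi(z)>0$, and write $w:=z^+$ and $t:=z^-$. Two adjacent coordinates of $w$ vanish, and by cyclic symmetry we may assume that $w_1=w_2=0$. Then $e_1=t_1-w_4$, so $t_1>0$. It follows that $t_2=t_5=0$, and hence
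$$e_2=w_3-w_5\qquad\text{and}\qquad e_5=w_5-w_3 .$$
These cannot both be positive. By Theorem 3, $L$ has the Kaplansky property, and so it is exceptional. Examples for $n>5$ follow from (11).

*Nonexistence.* Suppose that $L$ is exceptional with positive value on $R^n_+$, where $n\le4$. Let $u_1,\dots,u_n$ be the standard basis. By Theorem 2(c),
$$\overline{\Omega(L)}=\{e\ge0:Ne\ge0\}=\{e\ge0:N^Te\ge0\}$$
is a full-dimensional polyhedral cone different from $R^n_+$. Call one of its facets a *wall* if it is not contained in a coordinate hyperplane. Walls exist, and their inequalities cut $\overline{\Omega(L)}$ out of $R^n_+$.

Consider a wall with inner normal $\nu$. It contains a point $e>0$, so $\nu$ has entries of both signs. The two descriptions of the cone show that $\nu$ is a positive multiple of some row $i$ of $N$ and of some column $j$ of $N$.

The vector $N^Te\in Y(e)$ has $j$th coordinate zero, so $N_{jj}=q(u_j)=0$ by Theorem 2(b). This gives, in turn, $\nu_j=0$, $N_{ij}=0$ and $\nu_i=0$. Furthermore $i\ne j$, since otherwise $Qu_j\ge0$ would be a positive multiple of $\nu$.

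Thus $n=4$, and $\nu$ has exactly one positive entry $\nu_k$ and exactly one negative entry $\nu_l$. We call the permutation $(i,j,k,l)$ the *type* of the wall. We claim that
$$N_{jk}+N_{kj}=0.\tag{12}$$
Indeed, $N^Tu_i$ is a positive multiple of $\nu$, so we can choose $\mu\ge0$ such that $y:=N^T(e-\mu u_i)$ has $y_k=0$. Then $y\ge0$, $y_j=0$, $L^Ty\le e$ and $\langle e,y\rangle=q(e)$. Hence $y\in Y(e)$. By Theorem 2(b), $q$ vanishes at $u_j$, $u_k$ and $u_j+u_k$, which proves (12).

Note also that if column $l$ of $N$ has a negative entry, then $u_l\notin\overline{\Omega(L)}$, so some wall has a type ending in $l$. We now find three walls in succession.

1. After relabeling, there is a wall of type $(1,2,3,4)$. So $N_{14}<0$ and $N_{42}<0$. By (12), $N_{23}=-N_{32}<0$.

2. Since $N_{23}<0$, some wall has $l=3$. Its row is not row 3 and has its only negative entry in position 3. This excludes rows 1 and 4, so $i=2$. As $Q$ is nonnegative, $N_{24}\ge-N_{42}>0$. The type is therefore $(2,1,4,3)$. Hence $N_{31}<0$, and $N_{41}=-N_{14}>0$ by (12).

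3. Since $N_{42}<0$, some wall has $l=2$. Rows 1, 2 and 3 have negative entries in other positions, so $i=4$. As $N_{41}>0$, the type is $(4,3,1,2)$. Hence $N_{31}=-N_{13}$ by (12).

Row 1 of $N$ is $(0,0,N_{13},N_{14})$, and column 1 is $(0,0,N_{31},N_{41})^T$. We have shown that these vectors are negatives of each other. By the second step, column 1 is proportional to row 2. So rows 1 and 2 of $N$ are proportional, contradicting invertibility. $\square$

## 7. General symmetric cones

**Theorem 8.** *Let $K$ be a symmetric cone.*

(a) *Every $L$ with the Kaplansky property satisfies $\Omega(L)=K^\circ$ if and only if $K$ is isometric to $R^n_+$ with $n\le4$.*

(b) *Every $L$ with nonzero value and a unique optimal pair for each $e>0$ satisfies $\Omega(L)=K^\circ$ if and only if $K$ is isometric to $R^n_+$ for some $n$.*

**Proof.** The cone $K$ is an orthogonal product of irreducible symmetric cones [3]. If it is not an orthant, some factor has rank at least two. Theorems 5 and 6, together with (11), then give an exceptional transformation with a unique optimal pair for every $e$. So the properties in (a) and (b) both fail. For orthants, (a) is Theorem 7.

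It remains to prove (b) for $R^n_+$, which we do by a standard linear programming argument. Assume that the value is positive. Let $X(e)=\{x\}$ and $Y(e)=\{y\}$, and let $\alpha$ and $\beta$ be the supports of $y$ and $x$. By the strict complementarity theorem [4],
$$(Lx)_i>e_i\quad(i\notin\alpha),\qquad(L^Ty)_j<e_j\quad(j\notin\beta).$$
A nonzero null vector of the submatrix $L_{\alpha\beta}$, or of its transpose, could be used to perturb $x$, or $y$, while keeping feasibility and (3). So $L_{\alpha\beta}$ is square and invertible, and
$$x_\beta=L_{\alpha\beta}^{-1}e_\alpha,\qquad y_\alpha=\big((L_{\alpha\beta})^T\big)^{-1}e_\beta .$$
These formulas also give the optimal pair at all nearby points. Thus $(\alpha,\beta)$ is locally constant, and hence constant on $K^\circ$.

If some index $i$ were not in $\alpha$, then $x$ would be independent of $e_i$, although $(Lx)_i\ge e_i$ for all $e_i>0$. This is impossible, so $\alpha=\beta=\{1,\dots,n\}$. Therefore $(L,e)$ is completely mixed for every $e>0$. $\square$

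**Remarks.** On reducible cones, Theorem 8 decides only whether exceptional transformations exist; we have not classified them. Singular transformations lie outside the scope of (1), although $1/v(L,\cdot)$ can be a quadratic form for them too. For instance, the $2\times2$ matrix of ones has $1/v(L,e)=e_1e_2$ on $R^2_+$, and $\Omega(L)$ is empty.
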